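# Push-relabel algorithms for sub-modular flows with pushes in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The push-relabel algorithm for feasible sub-modular flows can be run without a lexicographic order, and the best known bound is then $\mathcal O(n^4)$ pushes. We ask how far the choice of the treated vertices can lower this bound when the order of the pushes is arbitrary. For integral data of $L$ bits we give a strategy with $\mathcal O(\min\{n^4,\ n^3+n^2L/\log(2+L/n)\})$ pushes, which is cubic for $L=\mathcal O(n)$. For $L$ at least a constant multiple of $\log n$, we construct instances with $\mathcal O(n)$ arcs on which every strategy makes $\Omega(n^3+n^2\min\{L,n^2\}/\log n)$ pushes for some order of the pushes.

**Keywords:** sub-modular flows, push-relabel algorithms, lexicographic rule, excess scaling, lower bounds.

## 1 Introduction

Algorithms for sub-modular flows usually break ties by a fixed order of the vertices, a device due to Schönsleben [10] and to Lawler and Martel [9]. With this lexicographic rule, push-relabel algorithms need $\mathcal O(n^3)$ basic operations ([5], [7], [8]). Frank and Miklós [5] showed that the rule can be dropped: treating a vertex of the highest level gives $\mathcal O(n^4)$ pushes, whatever their order. Frasinaru and Olariu [6] studied another strategy, the lowest level rule reinforced by a breadth-first traversal. They proved an $\mathcal O(n^5)$ bound and suggested that this line of work could lead to an $\mathcal O(n^2|A|)$ algorithm, where $A$ is the set of arcs.

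We ask what the best of all strategies achieves. In particular, *can a good choice of the treated vertex replace the lexicographic rule?* The answer depends on the bit length $L$ of the integral data. In the table, $C$ is an absolute constant and $\varepsilon>0$ is fixed.

| Bit length | Worst-case number of pushes of the best strategy |
|---|---|
| $C\log n\le L\le n$ | $\Theta(n^3)$ |
| $n^{1+\varepsilon}\le L\le n^2$ | $\Theta(n^2L/\log n)$ |
| $L\ge n^2$ | $\Omega(n^4/\log n)$ and $\mathcal O(n^4)$ |

The upper bound (Theorem 5.1) improves that of [5] whenever $L=o(n^2\log n)$. The lower bound (Theorem 6.1) holds even for strategies which know the whole instance. We also show that the lowest level rule alone can take exponentially many pushes.

Our strategy borrows from the excess scaling of Ahuja and Orlin [1] and the wave scaling of Ahuja, Orlin and Tarjan [2], both for ordinary flows. Those algorithms limit the amount pushed in order to keep the excesses small. Here the pushes cannot be altered, so we need a different potential function. Like that of Cheriyan and Mehlhorn [4], it counts the vertices below a given level. For ordinary flows, lower bounds for particular strategies appear in [3], and Zadeh [11] gave bad instances for shortest augmenting paths which resist tie-breaking. We know of no earlier supercubic lower bound in the present setting.

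## 2 Sub-modular flows

Let $G=(V,A)$ be a digraph with $n$ vertices and no loops or parallel arcs; opposite arcs are allowed. We are given bounds $f\le g$ on $A$ and a sub-modular function $b:\mathcal P(V)\to\mathbb R$ with $b(\varnothing)=b(V)=0$. For $\mathbf x:A\to\mathbb R$, let $\Psi_{\mathbf x}(Z)$ be the flow entering $Z$ minus the flow leaving it. A *feasible sub-modular flow* satisfies $f\le\mathbf x\le g$ and $\Psi_{\mathbf x}\le b$.

The base polyhedron is $B(b)=\{m\in\mathbb R^V: m(Z)\le b(Z)\ \forall Z\subseteq V,\ m(V)=0\}$. For $m\in B(b)$, a set $Z$ is *tight* if $m(Z)=b(Z)$, and $T(s)$ is the smallest tight set containing $s$. For $t\ne s$ put
$$\Delta(s,t)=\min\{b(Z)-m(Z): s\in Z,\ t\notin Z\}.$$
Thus $\Delta(s,t)>0$ exactly when $t\in T(s)$. Logarithms are in base 2.

## 3 Preliminaries of the algorithm

We use the framework of [5] and [6]. A state consists of a vector $\mathbf x$ with $f\le\mathbf x\le g$, a base $m\in B(b)$, and integer levels $\varphi$, which are initially all zero. Put $\Lambda_k=\varphi^{-1}(k)$. The *excess* of $v$ is $e(v)=\Psi_{\mathbf x}(v)-m(v)$. The vertex $v$ is *larger* if $e(v)>0$ and *smaller* if $e(v)<0$. The *total excess* is $\sum_v e^+(v)$, where $e^+=\max\{e,0\}$.

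Say that $s$ *sees* $t$ if $\mathbf x(st)<g(st)$ for an arc $st$, or $\mathbf x(ts)>f(ts)$ for an arc $ts$, or $t\in T(s)$. The level properties are:

(L1) every smaller vertex is on level $0$;

(L2) if $s$ sees $t$, then $\varphi(t)\ge\varphi(s)-1$.

Let $s$ be larger and let $\varphi(t)=\varphi(s)-1$. There are three basic operations.

(a) An *arc-push* increases $\mathbf x(st)$ by $\min\{e(s),g(st)-\mathbf x(st)\}$, or decreases $\mathbf x(ts)$ by $\min\{e(s),\mathbf x(ts)-f(ts)\}$.

(b) A *node-push* increases $m(s)$ and decreases $m(t)$ by $\min\{e(s),\Delta(s,t)\}$.

(c) A *lift* increases $\varphi(s)$ by one.

A push is *admissible* if its amount is positive. A *treatment* of $s$ performs admissible pushes at $s$, arc-pushes before node-pushes but otherwise in arbitrary order. It ends when $e(s)=0$, or with a lift when $s$ is still larger and no push is admissible.

The algorithm treats larger vertices until (I) none is left, or (II) some larger vertex lies above an empty level. We use the following facts from [5] (see also Lemma 3.1 of [6]). The operations keep $m\in B(b)$ and preserve (L1) and (L2). In case (I), $\mathbf x$ is a feasible sub-modular flow. In case (II), no such flow exists.

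**Lemma 3.1.** *There are at most $n^2$ lifts. A treatment on level $k$ makes at most $3|\Lambda_{k-1}|$ pushes.*

*Proof.* A larger vertex on level $n$ would have an empty level below it, so no level exceeds $n$.

An arc-push which leaves $s$ larger brings its arc to a bound. A node-push to $t$ which leaves $s$ larger removes $t$ from $T(s)$. The set $T(s)$ cannot grow during the treatment, because each node-push has both ends in it and so keeps it tight. Hence every $t\in\Lambda_{k-1}$ receives at most two arc-pushes and one node-push. □

An *instance* consists of $G,f,g,b$ and the initial $\mathbf x,m$. It has *$L$ bits* if all values of $f,g,b,\mathbf x,m$ are integers of absolute value at most $2^L$. A *strategy* is any rule which chooses the next larger vertex to be treated, given the instance and the past execution. It has no control over the order of the pushes.

## 4 The algorithm

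The algorithm works in *stages*. If the total excess at the start of a stage is $E$, we put $\theta=E/(2n)$. During this stage a vertex is *heavy* if $e(v)\ge\theta$. The stopping rules are tested before every treatment.

**Algorithm 1**

```
procedure CLEAR
    while there is a heavy vertex do
        treat a heavy vertex of minimum level;

while not (I) and not (II) do                    ▷ one stage
    θ ← (total excess)/(2n);
    CLEAR;
    for k = n, n−1, ..., 0 do                    ▷ the sweep
        for v ∈ V, in any order, do
            if φ(v) = k and v is larger then     ▷ the turn of v
                treat v;
            CLEAR;
```

**Remark 4.1.** When the treatment of a vertex $s$ begins, no vertex on level $\varphi(s)-1$ is heavy. Inside CLEAR this follows from the choice of $s$, and outside CLEAR no vertex is heavy at that moment.

## 5 Complexity

Fix a stage. We represent the excess of $v$ by its *column*, the interval
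$$I_v=\Big[\varphi(v),\ \varphi(v)+\frac{e^+(v)}{2\theta}\Big).$$
At the start of the stage the columns have total length $n$. A vertex is heavy exactly when its column has length at least $1/2$. A lift shifts one column up by 1, so the part of the new column not contained in the old one has length at most 1.

**Lemma 5.1.** *The pushes of a treatment of $s$ act on the columns as follows. A top part of $I_s$ is cut into intervals, and each interval either disappears or is moved to another column, at least $1/2$ lower.*

*Proof.* Let $k=\varphi(s)$, and let $\alpha_t$ be the total amount pushed to $t\in\Lambda_{k-1}$. Cut the part lost by $I_s$ into intervals of lengths $\alpha_t/(2\theta)$. Each starts at height at least $k$. The column $I_t$ grows by an interval of length at most $\alpha_t/(2\theta)$, which starts below $k-1/2$ by Remark 4.1. Translate an initial part of the first interval onto the second, and discard the rest. □

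**Lemma 5.2.** *In a stage with $\lambda$ lifts, the sum of $|\Lambda_{\varphi(s)-1}|$ over all treatments is at most $3n^2+3n\lambda$.*

*Proof.* Define
$$\rho(\xi)=|\{v:\varphi(v)\le \xi-1\}|,\qquad \Phi=\sum_{v\in V}\int_{I_v}\rho(\xi)\,d\xi .$$
Initially $\Phi\le n^2$, and always $\Phi\ge0$. As $\rho$ is nondecreasing, Lemma 5.1 shows that the pushes of a treatment do not increase $\Phi$. A lift does not increase $\rho$ at any point, so it increases $\Phi$ by at most $n$.

Consider a treatment of a heavy vertex on level $k$ which ends without a lift. The part $[k,k+1/2)$ of its column disappears or moves below height $k$. Hence $\Phi$ drops by at least $|\Lambda_{k-1}|/2$, and such treatments contribute at most $2(n^2+n\lambda)$ to the sum.

Treatments ending with a lift contribute at most $n\lambda$. Finally, each vertex is treated at most once outside CLEAR, since $k$ decreases during the sweep while levels do not. These treatments contribute at most $n^2$. □

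**Lemma 5.3.** *A completed stage with $\lambda$ lifts, which starts with total excess $E$, ends with total excess at most $E\lambda/n$.*

*Proof.* While the sweep is at level $k$, call a point of height $\xi$ in the column of $v$ *swept* if $\xi\ge k+1/2$, or if $\xi\ge k$ and $v$ has finished its turn for this $k$. Let $S$ be the total length of the swept parts. After the first CLEAR all columns are shorter than $1/2$, so $S=0$.

An unswept point has height below $k+1/2$. If Lemma 5.1 moves it, it falls below $k$ and stays unswept. Thus pushes do not increase $S$. A lift increases $S$ by at most 1.

When the turn of $v$ ends, $I_v$ does not meet $[k,k+1/2)$. Indeed, if $v$ was treated, its column is empty or starts at $k+1$. Otherwise its column is empty, or is shorter than $1/2$ and starts at an integer other than $k$. When the sweep passes from $k$ to $k-1$, no vertex is heavy, so no column meets $[k-1/2,k)$. Neither event changes $S$.

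At the end everything is swept. The total excess is then $2\theta S\le2\theta\lambda=E\lambda/n$. □

**Theorem 5.1.** *For every order of the pushes, Algorithm 1 stops after $\mathcal O(n^4)$ pushes. On an instance with $L$ bits the number of pushes is also*
$$\mathcal O\Big(n^3+\frac{n^2L}{\log(2+L/n)}\Big).$$

*Proof.* Every stage except the last ends with positive total excess, so it contains a lift by Lemma 5.3. Hence the number $W$ of these stages is at most $n^2$. By Lemmata 3.1 and 5.2 there are at most $9n^2(W+1)+9n^3$ pushes. This proves the first bound.

On an instance with $L$ bits all excesses stay integral, and the initial total excess $E$ is at most $2n^22^L$. Suppose $W\ge1$, and let $\lambda_i$ be the number of lifts in stage $i$. Since $\sum\lambda_i\le n^2$, Lemma 5.3 and the inequality of the means give
$$1\le E\prod_{i=1}^W\frac{\lambda_i}{n}\le E\Big(\frac nW\Big)^W .$$
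With $w=W/n$ and $t=L/n$, this yields $w\log w\le t+3$. So either $w\le\sqrt{2+t}$ or $w\le2(t+3)/\log(2+t)$. In both cases $w=\mathcal O(1+t/\log(2+t))$. □

**Remark 5.1.** The sets $T(s)$, whose cost is raised in [6], need not be computed. The node-pushes of a treatment can be found by scanning the level below $s$ once, in any order, with one evaluation of $\Delta$ per vertex. By Lemma 5.2, the bounds of Theorem 5.1 also hold for the number of these evaluations.

## 6 Lower bounds

We now let an adversary choose the pushes. As long as the relevant excess sits at a single vertex, the strategy has no real choice. The adversary uses such periods to prepare a binary tree, which then cuts the excess into $\Theta(n)$ nearly equal parts. All parts must be treated, at a cost of $\Theta(n^2)$ pushes, before a small remainder can climb back. One such round uses $\mathcal O(\log n)$ lifts, so there is room for about $n^2/\log n$ rounds.

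### 6.1 The frame

The function $b$ is the cut function of a *hidden network* on $V$: the value $b(Z)$ is the total capacity of the hidden arcs leaving $Z$. We represent $m$ as the net outflow vector of a hidden flow, initially zero. Then $b(Z)-m(Z)$ is the residual capacity leaving $Z$. Therefore $T(s)$ is the set reachable from $s$ by residual hidden arcs, and $\Delta(s,t)$ is the maximum residual flow from $s$ to $t$. A node-push sends hidden flow from $s$ to $t$ along paths.

An *edge* is a pair of opposite arcs of $G$ with $f=0$, $g=M$ and initial flow $0$. A *tie* is a pair of opposite hidden arcs of capacity $M$. Apart from its edges, $G$ has a single arc, from a sink $p_0$ to a start vertex, with $f=g=E_1$. So the start vertex initially has excess $E_1$. No vertex other than $p_0$ is ever smaller, and $p_0$ is never larger.

We take $M=(n^2+2)E_1$. The sum $\sum_v e^+(v)\varphi(v)$ starts at zero, grows by at most $E_1$ in a lift, and drops by the amount of each push. Hence the amounts of all pushes add up to at most $n^2E_1$, and a capacity $M$ never limits a push. In particular, a push along an edge moves the whole excess of its vertex.

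The edges will connect $V$, so the instance is feasible and (II) never occurs. All capacities will be at most $M$, so the instance has $\log E_1+\mathcal O(\log n)$ bits.

The *frame* depends on an odd integer $H\ge5$ and an integer $R\ge1$. It has four kinds of parts.

- **Floors** $Z_2,\dots,Z_H$. The floor $Z_\ell$ is a path of edges with first vertex $z_\ell$, second vertex $z'_\ell$ and last vertex $z''_\ell$. For $\ell<H$ we add the edges $z_\ell z_{\ell+1}$ and $z''_\ell z'_{\ell+1}$. The start vertex is $z''_H$.

- **The ladder.** Its vertices are $p_0$ and $p_j,p'_j$ for $1\le j\le J=H+2R$. Its edges are $p_0p_1$, $p_jp'_j$, $p_jp_{j+1}$ and $p'_jp'_{j+1}$. We join $p_J$ to one end of an edge of $Z_H$, and $p'_J$ to the other end.

- **Ferries.** A ferry of rank $\ell$, where $2\le\ell<H$, has two vertices $h,h'$ and edges $z_\ell h$, $hh'$, $h'z_{\ell+1}$. We also join $h$ to both ends of an edge of $Z_\ell$, and $h'$ to both ends of an edge of $Z_{\ell+1}$. For $0\le r<R$ there is a hidden arc from $h$ to $p_{2r+\ell-2}$. Its capacity, possibly zero, is the $r$th *toll* of the ferry.

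- **Gadgets.** A gadget is a component of the hidden network, with *inputs* on a floor $Z_\ell$ and *outputs* on $Z_{\ell-1}$, where $4\le\ell<H$. Edges join each input to $z_{\ell+1}$ and each output to $z_{\ell-2}$. An output may also be joined to inputs on the floor just below it.

The floor edges to which the ladder and the ferries are attached are called *anchors*. Each anchor consists of two new vertices used for nothing else. The vertices $z_\ell,z'_\ell,z''_\ell$ belong to no anchor or gadget.

For $0\le r\le R$ define levels $\varphi_r$ by $\varphi_r=2r+\ell$ on $Z_\ell$ and
$$\varphi_r(h)=2r+\ell-1,\qquad \varphi_r(h')=2r+\ell,\qquad \varphi_r(p_j)=\varphi_r(p'_j)=\min\{j,2r+H\},$$
where $(h,h')$ is a ferry of rank $\ell$. The values of $\varphi_r$ at the ends of any edge differ by at most one.

The execution will be divided into *eras* $r=0,\dots,R-1$. In era $r$ the floors and the ladder stay on the levels $\varphi_r$, and each ferry is crossed once, as described in the next lemma. Excess paid as a toll arrives at some $p_j$ with $j<2r+H$. Whenever such a vertex is treated, the adversary pushes to $p_{j-1}$. These treatments can delay the others only finitely long and affect nothing else, so we ignore them.

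**Lemma 6.1.** *In era $r$, let $(h,h')$ be a ferry of rank $\ell$ on the levels $\varphi_r$. Treatments of $h$ first pay its $r$th toll, by filling the corresponding hidden arc, and $h$ is not lifted before the toll is fully paid. The adversary can then carry any remaining excess of $h$ to $z_{\ell+1}$. This crossing leaves the ferry on the levels $\varphi_{r+1}$.*

*Proof.* Put $\kappa(p_j)=j$. For the lower vertex $v$ of a ferry of rank $\ell'$ which has been crossed $i$ times, put $\kappa(v)=2i+\ell'-2$. Inductively, its hidden arcs $vp_j$ are full for $j<\kappa(v)$ and empty for $j>\kappa(v)$. Therefore
$$\kappa\text{ does not decrease along residual hidden arcs.}\tag{6.1}$$
Such a vertex $v$ has level at least $\kappa(v)+1$.

Let $k=\kappa(h)=2r+\ell-2$. The vertex $h$ is on level $k+1$ and its neighbours along edges are on level $k+2$, so no arc-push is admissible. By (6.1), only $p_k$ can be a vertex of $T(h)$ on level $k$, and the only possible residual path from $h$ to $p_k$ is the direct arc. This proves the first claim.

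Once that arc is full, (6.1) gives $\kappa\ge k+2$ on $T(h)\setminus\{h\}$. Thus every other vertex seen by $h$ has level at least $k+2$, and $h$ is lifted twice. The adversary pushes to $h'$, whose neighbours are now all on level $k+3$. So $h'$ is lifted twice, and the adversary pushes to $z_{\ell+1}$. □

**Lemma 6.2.** *(i) From the initial state, the adversary can reach the levels $\varphi_0$ with all positive excess at $z_H$.*

*(ii) Suppose that all ferries have been crossed in era $r$, and that $z_2$ is the only larger vertex outside the ladder. Then the adversary can reach the levels $\varphi_{r+1}$ and bring this excess to $z_H$.*

*Neither process changes the hidden flow.*

*Proof.* Let $\varphi$ be the present levels and $\varphi'$ the desired ones. The function $\varphi'$ satisfies (L2). This is clear for edges and inside gadgets. On the vertices where $\kappa$ is defined, $\varphi'$ exceeds $\min\{\kappa,\varphi'(z_H)\}$ by 0 or 1, so (6.1) applies. Pushes along edges do not change which vertices see each other.

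Put $S_k=\{v:\varphi(v)<k\le\varphi'(v)\}$. Suppose that the nonempty sets $S_k$ have Hamilton paths of edges, the first starting at the larger vertex and each later one starting where the previous one ends. The adversary leads the excess along these paths in order of increasing $k$.

When the excess comes to $v$ on the path of $S_k$, the level of $v$ is $k-1$, and every vertex $t$ has level at least $\min\{\varphi'(t),k-1\}$. If $v$ sees $t$, then $\varphi'(t)\ge k-1$. So no push is admissible, and $v$ is lifted to level $k$. Its successor on the path, if there is one, is still on level $k-1$ and can receive the excess. It remains to give the paths.

(i) For $1\le k\le H$ put $k'=\max\{k,2\}$. Walk through $z_H,z_{H-1},\dots,z_{k'}$, and then along $Z_\ell$ from $z'_\ell$ to $z''_\ell$ for $\ell=k',\dots,H$. Visit each ferry vertex of $S_k$ by a detour at its anchor. At the anchor of the ladder take the detour $p_J,\dots,p_k,p'_k,\dots,p'_J$ or its reverse. This is a Hamilton path of $S_k$ between $z_H$ and $z''_H$. We use these paths in alternating directions, starting from $z''_H$. As $H$ is odd, we end at $z_H$.

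(ii) Put $Z_1=Z_{H+1}=\varnothing$. For $2\le\ell\le H+1$ and $k=2r+\ell+1$, the set $S_k$ consists of $Z_{\ell-1}\cup Z_\ell$ and, if $\ell\ge H$, of the vertices $p_j,p'_j$ with $j\ge k$. Walk backwards along $Z_{\ell-1}$ and then forwards along $Z_\ell$, taking the ladder detour if $\ell\ge H$. These paths fit together and lead from $z_2$ to $z_H$. □

### 6.2 The gadgets

During an era no edge joins an input to a lower level. A treatment of an input therefore begins with node-pushes.

A *splitter* of size $q$ has inputs $u_0,\dots,u_q$ and outputs $w_1,\dots,w_{2q}$. They form the hidden path
$$u_0,\ w_1,u_1,w_2,\ w_3,u_2,w_4,\ \dots,\ w_{2q-1},u_q,w_{2q}.$$
Consecutive vertices are joined by ties, except that $w_{2i-1}$ and $u_i$ are joined only by the hidden arc $w_{2i-1}u_i$ of capacity $M$. We call these $q$ arcs *registers*.

Suppose the registers are empty. An excess $X$ at $u_0$ can be sent to $w_{2q}$ by one node-push, which puts $X$ on every register. An excess $X-\delta>0$ at $u_q$, where $\delta>0$, can then be sent to $w_1$, which leaves $\delta$ on every register. After that, a treatment of $u_i$ with $i\ge1$ and excess greater than $\delta$ can send exactly $\delta$ to $w_{2i-1}$ and the rest to $w_{2i}$. This empties register $i$ and changes no other.

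A *mixer* of size $N$ has inputs $u_1,\dots,u_N$, outputs $w_1,\dots,w_N$, ties $u_iw_i$, and hidden arcs $u_ju_i$ of capacity 1 for all $j>i$. Its state will always be described by a list of the inputs, each having residual arcs to exactly the earlier inputs.

If $u_j$ immediately precedes $u_i$ in the list, the only residual path from $u_i$ to $w_j$ is $u_i,u_j,w_j$. So $\Delta(u_i,w_j)=1$, and this node-push swaps the two inputs. Consequently, a treatment of $u_i$ with excess at least $N$ can *move $u_i$ to the front* of the list, with one unit push for each input passed, and then send the rest to $w_i$. We call the units sent by the unit pushes *strays*.

### 6.3 The executions

**Lemma 6.3.** *Let $D\ge1$, $N=2^D$, $K\ge2$ and $R\ge1$. There is an instance with $\mathcal O(N+KD+R)$ vertices and arcs and with $\log E_1=\mathcal O(RKD)$, on which the adversary forces at least $R(K-1)\binom N2$ node-pushes against every strategy.*

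*Proof.* Take $H=2D+5$. For $0\le d<D$, splitter $d$ has size $2^d$ and its inputs lie on $Z_{H-1-2d}$. A mixer of size $N$ has its inputs on $Z_4$. The output $w_i$ of each splitter is joined by an edge to the input $u_i$ of the next gadget.

Each era consists of $K$ rounds, which use disjoint sets of $8D+3$ ferries. One ferry of each round has rank 2 and is called its *gate*. Number the rounds of all eras consecutively by $j=1,\dots,RK$. For $1\le j\le RK+1$ put
$$\sigma_j=(4N)^{RK+3-j},\qquad E_j=(2N-1)\sigma_j .$$
Then, for $j\le RK$,
$$\sigma_j-N^2-N\ \ge\ \sigma_j/2\ >\ E_{j+1}\ >\ N^2.\tag{6.2}$$
The toll of the gate of round $j$ is $N\sigma_j-E_{j+1}$, which exceeds $N^2$.

Throughout the rounds, a treated output of the mixer pushes to $z_2$. When $z_2$ is treated, it pushes to the first gate which has not yet been lifted in this era. We maintain the following property.

> At the start of round $j$ all registers are empty, and $z_3$ holds $E_j-\eta$ units, where $0\le\eta\le N^2$. The missing $\eta$ units are strays. Each lies at an output of the mixer, at $z_2$, or at the gate of round $j$, or has been paid towards the toll of this gate. There is no other excess outside the ladder.

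The excess which starts at $z_3$ is called the *token*. By Lemma 6.2(i) and a descent from $z_H$ to $z_3$, the property holds for $j=1$ with $\eta=0$. A round has three steps.

*Loading.* The token climbs to $z_H$ by $H-3=2D+2$ ferries with toll zero. Let $Z_\ell$ be the input floor of splitter $d$, and put $q=2^d$ and $\delta_d=2^{D-1-d}\sigma_j$. On first reaching $z_{\ell+1}$, the token makes two loops through this splitter:

1. It descends through $u_0,w_{2q}$ to $z_{\ell-2}$ and returns by three ferries with tolls $\delta_d,0,0$.
2. It descends through $u_q,w_1$ to $z_{\ell-2}$ and returns by three ferries with toll zero.

Every register of splitter $d$ now holds $\delta_d$. Since $\sum_d\delta_d=(N-1)\sigma_j$, the token ends at $z_H$ with $N\sigma_j-\eta$ units. It has met no stray. The strays alone cannot pay the toll of the gate, so the gate has not been lifted.

*Splitting.* The token goes to the input $u_1$ of splitter 0. From now on, a treated input of a splitter divides its excess as in Section 6.2, and a treated output of a splitter pushes to the next gadget. These deliveries follow a binary tree, so their amounts do not depend on the strategy. Each input $u_i$ of splitter $d$ with $i\ge1$ is sent $2\delta_d$ units in a single delivery, except that the last one is sent $2\delta_d-\eta$. Each input of the mixer is sent $\sigma_j$ or $\sigma_j-\eta$ units.

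A treated input of the mixer is moved to the front, unless this is the last round of the era. It sends the rest of its excess, its *share*, to its own output. By (6.2), every share and every delivery in the tree exceeds $E_{j+1}$. A share is not divided on its way to the gate.

*Crossing the gate.* Until the gate is lifted, every treatment moves excess towards it or pays its toll. The toll is less than the $N\sigma_j$ units involved, so the gate is lifted after finitely many treatments. By Lemma 6.1 the toll is then fully paid, and exactly $E_{j+1}$ units remain outside the ladder.

No share or delivery can therefore be still on its way. So all $N$ inputs of the mixer have been treated, and all registers are empty. Every old stray has reached the gate too, because it leaves an output of the mixer, and then $z_2$, no later than a share passing through the same vertices.

Thus the only excess outside the gate and the ladder consists of $\eta'\le N^2$ strays created in this round. The gate holds $E_{j+1}-\eta'$ units, which cross to $z_3$ and form the new token. This restores the property.

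In the last round of an era no strays are created, so $\eta'=0$. The adversary then moves the token to $z_2$, applies Lemma 6.2(ii), and descends from $z_H$ to $z_3$ to begin the next era.

In each of the other $R(K-1)$ rounds, every input of the mixer is moved to the front once. The $i$th to be moved passes at least the $i-1$ moved before it, which gives at least $\binom N2$ node-pushes. The gadgets, the ferries with their anchors, and the rest of the frame have sizes $\mathcal O(N)$, $\mathcal O(KD)$ and $\mathcal O(D+R)$ in $G$, respectively. □

**Lemma 6.4.** *Let $N\ge2$ and $R\ge1$. There is an instance with $\mathcal O(N+R)$ vertices and arcs and with $E_1=\mathcal O(RN^3)$, on which the adversary forces at least $RN(N-1)$ node-pushes against every strategy.*

*Proof.* Take $H=5$, no splitters, and a mixer of size $N$ with inputs on $Z_4$. An era has $2N$ rounds. Each round has two ferries of toll zero, with ranks 3 and 4, and a gate of toll $2N^2$. Put $E_1=2N^2(2NR+1)$. The outputs and $z_2$ push as in Lemma 6.3.

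In each round the token climbs from $z_3$ to $z_5$ and descends through one input, its output and $z_2$ to the gate. In the first $N$ rounds of an era it uses the last input of the list and moves it to the front, by $N-1$ unit pushes. In round $N+i$ it uses $u_i$ and creates no strays.

An era creates fewer than $N^2$ strays, so they cannot pay a toll before the token arrives. The token always reaches the gate with more than $3N^2$ units, so it crosses. In the last $N$ rounds it passes through every output and through $z_2$, so no stray remains. Hence Lemma 6.2(ii) starts the next era as before. □

**Theorem 6.1.** *There are constants $c,C>0$ such that, for all $n\ge C$ and $L\ge C\log n$, there is a feasible instance with $L$ bits, at most $n$ vertices and $\mathcal O(n)$ arcs, in which $b$ is a cut function, with the following property. For every strategy, some order of the pushes results in at least*
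$$c\Big(n^3+\frac{n^2\min\{L,n^2\}}{\log n}\Big)$$
*node-pushes.*

*Proof.* Fix a small constant $\gamma>0$, and then a large constant $C$. Let $N=2^D$ be the largest power of two not exceeding $\gamma n$. Lemma 6.4 with $R=N$ gives $\Omega(n^3)$ node-pushes with $\mathcal O(\log n)$ bits.

For the second term, put
$$Q=\gamma^2\min\{L,n^2\}/D,\qquad K=\lfloor\min\{Q,\gamma n/D\}\rfloor,\qquad R=\lfloor Q/K\rfloor .$$
Then $K\ge2$, $KD\le\gamma n$, $1\le R\le2\gamma n$ and $Q/2\le RK\le Q$. The instance of Lemma 6.3 has $\mathcal O(\gamma n)$ vertices and arcs and $\mathcal O(\gamma^2L+\log n)$ bits, so it respects the given limits. It forces $\Omega(Qn^2)$ node-pushes. We take the better of the two instances. □

It is observed in [6] that the lowest level rule needs reinforcement. The frame shows how badly it can fail alone.

**Proposition 6.1.** *There are instances with $\mathcal O(n)$ arcs and $\mathcal O(n)$ bits on which always treating a larger vertex of minimum level takes $2^{\Omega(n)}$ node-pushes, for some order of the pushes.*

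*Proof.* Take $H=2D+3$, $R=1$, $E_1=2^D$, no ferries, and an extra edge $z_2p_1$. For $1\le d\le D$, place a mixer of size 2 with inputs on $Z_{H+1-2d}$, and give the hidden arc between its inputs capacity $2^{D-d}$. For $d<D$, join both of its outputs to both inputs of the next mixer. Lemma 6.2(i) still applies. After it, the adversary sends the excess to the last input in the list of mixer 1.

When the last input of mixer $d$ receives $2^{D-d+1}$ units, it sends $2^{D-d}$ units to the other input's output, which reverses the list, and the same amount to its own output. A treated output pushes to the input which is then last in the next mixer or, for $d=D$, towards $p_0$ through $z_2$ and $p_1$. By induction from the bottom, the lowest level rule brings the first half to $p_0$ before it treats the second. So each mixer is entered twice as often as the previous one, and the last mixer makes $2^D$ node-pushes. The instance has $\mathcal O(D)$ vertices. □

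## 7 Conclusions

For integral data with $\mathcal O(n)$ bits, the choice of the treated vertex can replace the lexicographic rule: Algorithm 1 makes $\mathcal O(n^3)$ pushes in any order. For unrestricted data no strategy can do so, and the highest level rule of [5] is optimal up to a factor $\mathcal O(\log n)$. Since our instances have $\mathcal O(n)$ arcs, the bound $\mathcal O(n^2|A|)$ suggested in [6] cannot be obtained for general instances by changing only the strategy.

For all $L\ge C\log n$ our two bounds differ by a factor $\mathcal O(\log n)$, and they match in the first two ranges of the table. We have not determined whether the answer for unrestricted data is $n^4$, $n^4/\log n$, or lies between them. The lower bounds concern the operations of Section 3, and do not cover algorithms which limit the amounts pushed or recompute the levels globally.

## References

[1] Ahuja, R. K., J. B. Orlin, *A fast and simple algorithm for the maximum flow problem*, Operations Research, vol. 37, pp. 748–759, 1989.

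[2] Ahuja, R. K., J. B. Orlin, R. E. Tarjan, *Improved time bounds for the maximum flow problem*, SIAM Journal on Computing, vol. 18, pp. 939–954, 1989.

[3] Cheriyan, J., S. N. Maheshwari, *Analysis of preflow push algorithms for maximum network flow*, SIAM Journal on Computing, vol. 18, pp. 1057–1086, 1989.

[4] Cheriyan, J., K. Mehlhorn, *An analysis of the highest-level selection rule in the preflow-push max-flow algorithm*, Information Processing Letters, vol. 69, pp. 239–242, 1999.

[5] Frank, A., Z. Miklós, *Simple push-relabel algorithms for matroids and submodular flows*, Japan Journal of Industrial and Applied Mathematics, vol. 29, pp. 419–439, 2012.

[6] Frasinaru, C., E. F. Olariu, *A simple push-relabel algorithm for sub-modular flows*, TR 13-02, Faculty of Computer Science, University "Alexandru Ioan Cuza" of Iaşi, 2013.

[7] Fujishige, S., X. Zhang, *New algorithms for the intersection problem of submodular systems*, Japan Journal of Industrial and Applied Mathematics, vol. 9, pp. 369–382, 1992.

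[8] Fujishige, S., X. Zhang, *A push/relabel framework for submodular flows and its refinement for 0-1 submodular flows*, Optimization, vol. 38, pp. 133–154, 1996.

[9] Lawler, E. L., C. U. Martel, *Computing maximal "polymatroidal" network flows*, Mathematics of Operations Research, vol. 7, pp. 334–347, 1982.

[10] Schönsleben, P., *Ganzzahlige Polymatroid-Intersektions-Algorithmen*, Ph.D. thesis, ETH Zürich, 1980.

[11] Zadeh, N., *More pathological examples for network flow problems*, Mathematical Programming, vol. 5, pp. 217–224, 1973.
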